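\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{\bf Is a dissipative structure necessary for boundary feedback stabilization on intervals of every length?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider one-dimensional hyperbolic systems near a constant equilibrium with nonzero characteristic speeds. We prove that the interior condition of the quadratic Lyapunov method is solvable on intervals of every length if and only if each irreducible block of the linearized system is dissipative after a scalar exponential weight. For stabilization itself this structure is not necessary. For the Saint-Venant-Exner model, we find the exact Froude number up to which the structure exists, and the exact Froude number up to which a static linear boundary feedback gives local exponential $H^2$ stability in channels of every length. As the sediment transport coefficient tends to zero, the first tends to $2$ and the second to $(9+\sqrt{73})/2\approx8.77$.
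\end{abstract}

\section{Introduction and main results}

Flows in channels and pipes are governed by hyperbolic balance laws, and they can usually be controlled only at the boundary. The simplest controls are static feedbacks, which determine the incoming waves from the outgoing ones (see \cite{BC16}).

In the presence of a source term, the success of such a feedback depends on the length of the interval. An example in \cite[Section 5.6]{BC16} cannot be stabilized by any value of its gain once the interval is long. This limit is studied for networks of strings in \cite{GG19}, and the critical length is computed for a class of $2\times2$ systems with one gain in \cite{HWZ23}. Backstepping removes the limit by using the full state or an observer. See \cite{DDTK17} for the linearized Saint-Venant-Exner model.

The main tool for static feedbacks is a weighted quadratic Lyapunov function. Its weight must solve a differential matrix inequality, called the interior condition \cite[Chapter 6]{BC16}. For $2\times2$ systems this reduces to a scalar Riccati equation \cite{BC11}. Well chosen weights enlarge the range of admissible lengths \cite{Gugat24}, and for the Saint-Venant equations they can reach every length \cite{HS19}. For larger systems the inequality is hard to decide.

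Algebraic assumptions avoid this difficulty. Diagne, Bastin and Coron \cite{DBC12} assume marginal diagonal stability of the source, and Herty and Yong \cite{HY16} assume the structural stability condition of \cite{Yong99}. Scalar weights are combined with a symmetrizer, also in several dimensions, in \cite{HT23}. Wang, Wang and Yao \cite{WWY20} prove $H^2$ stabilization of quasilinear systems under the condition of \cite{Yong99}, which they call the partially dissipative structure, and they apply it to the Saint-Venant-Exner model. They remark that this structure is a special case of the interior condition which is easier to verify.

The structure is preserved when the source is multiplied by a positive constant, so it solves the interior condition for \emph{every} length. In this paper we ask for the converse. Is a dissipative structure necessary for the Lyapunov method to work for every length? Is it necessary for a static feedback to work for every length? The first answer is yes, up to an exponential weight on each irreducible block. The second is no, and the Saint-Venant-Exner model is a counterexample for which the gap can be computed exactly.

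To be precise, consider
\begin{equation}\label{system}
U_t+\mathbf A(U)U_x=\mathbf Q(U),\qquad t>0,\ x\in(0,L),
\end{equation}
where $U\in\mathbb R^n$, the functions $\mathbf A,\mathbf Q$ are smooth and $\mathbf Q(0)=0$. We assume that $\mathbf A(U)$ is smoothly diagonalizable near $U=0$, with real nonzero eigenvalues. Put $A=\mathbf A(0)$ and $Q=\mathbf Q_U(0)$. In a basis of eigenvectors of $A$, the linearized system is
\begin{equation}\label{linear}
\xi_t+\Lambda\xi_x=M\xi,\qquad \Lambda=\diag(\lambda_1,\dots,\lambda_n).
\end{equation}
Let $\xi_-$ and $\xi_+$ collect the components with negative and positive speeds. A static feedback is a boundary condition
\begin{equation}\label{bc}
\begin{pmatrix}\xi_+(t,0)\\ \xi_-(t,L)\end{pmatrix}
=\mathbf K\begin{pmatrix}\xi_+(t,L)\\ \xi_-(t,0)\end{pmatrix},
\qquad \mathbf K\in\mathcal M_{n,n}(\mathbb R).
\end{equation}
We recall the well-posedness result (see \cite{BC16} and \cite[Proposition 1.1]{WWY20}).

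\begin{prop}\label{wp}
There is $\delta_0>0$ with the following property. Initial data of $H^2$ norm at most $\delta_0$ which satisfy the $C^1$ compatibility conditions generate a unique maximal solution $U\in C^0([0,T);H^2(0,L))$ of \eqref{system}, \eqref{bc}. If its $H^2$ norm stays below $\delta_0$, then $T=\infty$.
\end{prop}

The closed loop is \emph{locally exponentially stable for the $H^2$-norm} if there are $\delta,C,\beta>0$ such that $\|U(t)\|_{H^2}\le Ce^{-\beta t}\|U(0)\|_{H^2}$ for all $t\ge0$ and all compatible data with $\|U(0)\|_{H^2}\le\delta$. Throughout the paper these three constants may depend on $L$.

A \emph{symmetrizer} is a symmetric positive definite matrix $P$ such that $PA$ is symmetric. A \emph{weight} is a $C^1$ function on $[0,L]$ whose values are symmetrizers. Along the linearized system,
\begin{equation}\label{energy}
\frac{d}{dt}\int_0^LU^TPU\,dx=-\Big[U^TPAU\Big]_0^L-\int_0^LU^T\mathcal N[P]U\,dx,
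\end{equation}
where
\[
\mathcal N[P]\triangleq-(P'A+PQ+Q^TP).
\]
The \emph{interior condition} is $\mathcal N[P]>0$ on $[0,L]$.

We say that $(A,Q)$ has a \emph{weighted dissipative structure} if there are a constant symmetrizer $A_0$ and a number $\theta\in\mathbb R$ such that
\begin{equation}\label{structure}
\theta A_0A+A_0Q+Q^TA_0\le0 .
\end{equation}
The structure of \cite{HY16,WWY20} implies \eqref{structure} with $\theta=0$. In general, \eqref{structure} says that the system for $e^{\theta x/2}U$ has a dissipative source.

The pair $(A,Q)$ is \emph{irreducible} if $\{0\}$ and $\mathbb R^n$ are its only common invariant subspaces. For any pair, choose a maximal chain of common invariant subspaces and a basis of eigenvectors of $A$ adapted to it. Then $A$ is diagonal and $Q$ is block upper triangular. We call the pairs of diagonal blocks the \emph{irreducible blocks} of $(A,Q)$.

Our first result is the following.

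\begin{thm}\label{thm1}
Let $A$ be diagonalizable with real nonzero eigenvalues, possibly multiple, and let $Q$ be any real matrix. The following are equivalent.
\begin{itemize}
\item[(a)] For every $L>0$ there is a weight with $\mathcal N[P]>0$ on $[0,L]$.
\item[(b)] For every $L>0$ there is a weight with $\mathcal N[P]\ge0$ on $[0,L]$.
\item[(c)] Every irreducible block of $(A,Q)$ has a weighted dissipative structure.
\end{itemize}
\end{thm}

The second result concerns the Saint-Venant-Exner equations
\begin{equation}\label{SVE}
\begin{aligned}
&H_t+VH_x+HV_x=0,\\
&B_t+aV^2V_x=0,\\
&V_t+VV_x+gH_x+gB_x=gS_b-C_fV^2/H,
\end{aligned}
\end{equation}
for the depth $H$, the bed elevation $B$ and the velocity $V$. The constants $a,g,S_b,C_f$ are positive. Fix a constant equilibrium $(H_*,B_*,V_*)$ with $H_*,V_*>0$, and set
\[
F=\frac{V_*}{\sqrt{gH_*}},\qquad \sigma=ga .
\]
Let $\zeta$ be the positive root of $2\zeta^3+5\zeta^2-6\zeta=4\sigma$, and define
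\begin{equation}\label{thresholds}
F_d=\frac{2}{\sqrt{1-4\sigma/3}}\quad(\sigma<\tfrac34),\qquad
F_c=\frac{2}{\sqrt{(1-\zeta)(2\zeta^2+\zeta-2)}}\quad(\sigma<\tfrac14).
\end{equation}
We put $F_d=\infty$ for $\sigma\ge\frac34$ and $F_c=\infty$ for $\sigma\ge\frac14$.

\begin{thm}\label{thm2}
For the system \eqref{SVE} near $(H_*,B_*,V_*)$, the following hold.
\begin{itemize}
\item[(i)] The equivalent properties of Theorem \ref{thm1} hold if and only if $F\le F_d$. In that case, $\mathbf K=0$ gives local exponential stability for the $H^2$-norm for every $L>0$.
\item[(ii)] If $F_d<F\le F_c$, the boundary conditions
\begin{equation}\label{SVEbc}
H(t,0)=H_*,\qquad V(t,0)=V_*,\qquad B(t,L)=B_*
\end{equation}
are of the form \eqref{bc}, and they give local exponential stability for the $H^2$-norm for every $L>0$.
\item[(iii)] If $F>F_c$, there is $L_0$ such that, for every $L>L_0$ and every $\mathbf K\in\mathcal M_{3,3}(\mathbb R)$, the linearized closed loop has an eigenvalue with positive real part, and the closed loop is not locally exponentially stable for the $H^2$-norm.
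\end{itemize}
Hence channels of every length can be stabilized by a feedback \eqref{bc} if and only if $F\le F_c$.
\end{thm}

\begin{rem}
As $\sigma\to0$, we have $F_d\to2$, the classical threshold for roll waves, and $F_c\to(9+\sqrt{73})/2$. Moreover $F_c>8.75$ for every $\sigma$, since its minimum is attained at $\zeta=(1+\sqrt{19})/6$. The symmetrizer used in \cite{WWY20} is positive definite exactly when $F<F_d$. In the range (ii), short water waves are amplified on their way downstream, but the bed wave which returns upstream is damped at least as much. The two rates are equal at $F_c$.
\end{rem}

\begin{rem}
Let $P$ be $C^1$, symmetric and positive definite. If $\int U^TPU\,dx$ does not increase along the linearized system, then oscillating data with compact support show that $PA$ is symmetric, and \eqref{energy} gives $\mathcal N[P]\ge0$. Thus, in the range (ii), a long channel is stable although it has no Lyapunov function of this form for any boundary condition.
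\end{rem}

\begin{rem}
The implication (c)$\Rightarrow$(a) is a variant of the constructions in \cite{DBC12,HY16,WWY20}. The new part of Theorem \ref{thm1} is (b)$\Rightarrow$(c), which rests on a Harnack inequality for the interior condition. It is analogous to the existence of exponential positive solutions for periodic elliptic equations \cite{Agmon84}. The comparison of spatial growth rates behind Theorem \ref{thm2} goes back to Kulikovskii \cite{Kul66} and to Sandstede and Scheel \cite{SS00}; see \cite{VCRC14} for absolute and convective instabilities of river beds. That theory describes the limit $L\to\infty$ for fixed boundary conditions. Here (ii) holds for each $L$, and in (iii) the gains may depend on $L$ in any way.
\end{rem}

In Section 2 we reduce Theorem \ref{thm1} to irreducible pairs. Section 3 proves it with the help of two lemmas, which are established in Section 4. Section 5 contains the proof of Theorem \ref{thm2}.

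\section{Transformation of the system}

Properties (a), (b) and (c) are invariant under a constant change of basis. Suppose therefore that
\[
A=\begin{pmatrix}A_1&0\\0&A_2\end{pmatrix},\qquad
Q=\begin{pmatrix}Q_1&Q_{12}\\0&Q_2\end{pmatrix}.
\]

Let $P$ be a weight with $\mathcal N[P]\ge0$. The upper left block of this inequality shows that $P_{11}$ is such a weight for $(A_1,Q_1)$. The inverse $R=P^{-1}$ satisfies $AR=RA^T$ and
\[
R\,\mathcal N[P]\,R=R'A^T-QR-RQ^T\ge0 .
\]
The lower right block is $R_{22}'A_2^T-Q_2R_{22}-R_{22}Q_2^T\ge0$. Hence $R_{22}^{-1}$ is such a weight for $(A_2,Q_2)$.

Conversely, let $P_1,P_2$ satisfy the interior condition for the two blocks. Then
\[
\mathcal N[\diag(P_1,\alpha P_2)]=
\begin{pmatrix}\mathcal N[P_1]&-P_1Q_{12}\\-Q_{12}^TP_1&\alpha\mathcal N[P_2]\end{pmatrix}
\]
is positive definite on $[0,L]$ for large $\alpha$.

By induction, (b) passes from the system to its irreducible blocks, and (a) passes from the blocks to the system. Since (a) implies (b), it remains to prove (c)$\Rightarrow$(a) and (b)$\Rightarrow$(c) for an irreducible pair with $A$ diagonal.

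\section{Proof of Theorem \ref{thm1}}

Assume first \eqref{structure}, and take
\begin{equation}\label{weight}
P(x)=e^{\theta x}\big(\alpha A_0+e^{-\mu x}A_0A\big).
\end{equation}
Both $P$ and $PA$ are symmetric, and for $\alpha>0$,
\[
\mathcal N[P]\ge e^{(\theta-\mu)x}\big((\mu-\theta)A^TA_0A-A_0AQ-Q^TA_0A\big).
\]
The right-hand side is positive definite for large $\mu$. Then $P>0$ on $[0,L]$ for large $\alpha$. This proves (a).

Now assume (b). If all speeds have the same sign, \eqref{structure} holds with $A_0=I$ and $\theta$ large of the opposite sign. We may thus assume that $A=\diag(\Lambda_-,\Lambda_+)$, where $\Lambda_-<0<\Lambda_+$ are both present. We need two lemmas. In both, $(A,Q)$ is irreducible with speeds of both signs, and $p=\tr P$.

\begin{lem}\label{lem1}
For each $z\in\mathbb R^n\setminus\{0\}$ there is $C>0$ such that every weight with $\mathcal N[P]\ge0$ on $[-2,2]$ satisfies
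\[
\int_{-1}^1p\,dx\le C\int_{-2}^2z^TPz\,dx .
\]
\end{lem}

\begin{lem}[Harnack inequality]\label{lem2}
There is $C_0>0$, depending only on $(A,Q)$, such that every weight with $\mathcal N[P]\ge0$ on $[-\ell-4,\ell+4]$ satisfies
\[
|\log p(x)-\log p(y)|\le C_0(1+|x-y|),\qquad x,y\in[-\ell,\ell].
\]
\end{lem}

By (b) and a translation, such a weight exists for every $\ell\ge2$. We shall obtain $A_0$ by averaging it near a well chosen point.

Put $\varepsilon=4C_0/\ell$, and let $y$ maximize $\log p(x)-\varepsilon x^2$ on $[-\ell,\ell]$. Comparison with $x=0$ gives $\varepsilon y^2\le C_0(1+|y|)$, so that $|y|\le\ell/2$. Set $\theta_\ell=2\varepsilon y$, and multiply $P$ by a constant so that $p(y)=1$. Then
\begin{equation}\label{touch}
|\theta_\ell|\le4C_0,\qquad p(y+x)\le e^{\theta_\ell x+\varepsilon x^2}\quad(|x|\le\ell/2).
\end{equation}
Define
\[
w(x)=e^{-\theta_\ell x-2\varepsilon x^2},\qquad
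\bar P=\int_{-\ell/2}^{\ell/2}w(x)P(y+x)\,dx .
\]
Lemma \ref{lem2}, used for $|x|\le1$, gives $\tr\bar P\ge c>0$ uniformly in $\ell$. We integrate $\mathcal N[P]\ge0$ against $w$ and obtain
\[
\theta_\ell\bar PA+\bar PQ+Q^T\bar P
\le-\Big[w(x)P(y+x)A\Big]_{-\ell/2}^{\ell/2}
-4\varepsilon\int_{-\ell/2}^{\ell/2}x\,w(x)P(y+x)A\,dx .
\]
By \eqref{touch}, the boundary term is $O(e^{-C_0\ell})$. Splitting the integral at $|x|=\varepsilon^{-3/4}$ and using \eqref{touch} again, we get
\[
\varepsilon\int_{-\ell/2}^{\ell/2}|x|\,w(x)p(y+x)\,dx
\le\varepsilon^{1/4}\tr\bar P+e^{-\varepsilon^{-1/2}} .
\]
Both terms on the right of the matrix inequality are therefore $o(\tr\bar P)$ as $\ell\to\infty$. Along a subsequence, $\theta_\ell\to\theta$ and $\bar P/\tr\bar P\to A_0$. The limit satisfies $A_0\ge0$, $\tr A_0=1$, $A_0A=A^TA_0$ and \eqref{structure}.

It remains to see that $A_0$ is invertible. Let $A_0z=0$. Then $A_0Az=A^TA_0z=0$. The quadratic form of the semidefinite matrix in \eqref{structure} vanishes at $z$, so this matrix annihilates $z$. This gives $A_0Qz=0$. Thus $\ker A_0$ is a proper common invariant subspace, and it is $\{0\}$. Theorem \ref{thm1} is proved. \qed

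\section{Proof of the Lemmas}

\subsection{Proof of Lemma \ref{lem1}}

Let $\phi(x)=1-x^2/4$. Define $j_0=0$, $j_{i+1}=4j_i+4$ and $q=j_{n-1}$. All integrals are over $[-2,2]$. If the lemma fails, there is a sequence of weights with
\begin{equation}\label{normal}
\mathcal N[P]\ge0,\qquad\int\phi^qp=1,\qquad\int z^TPz\to0 .
\end{equation}
For fixed vectors $u,w$ and integers $j\le q$, write
\[
[u,w]_j=\int\phi^{q-j}u^TPw,\qquad
\{u,w\}_j=\int\phi^{q-j}u^T\mathcal N[P]w .
\]
For $j\le q-1$, integration by parts gives
\begin{equation}\label{parts}
\{u,w\}_j=(q-j)\int\phi^{q-j-1}\phi'\,(Au)^TPw-[Qu,w]_j-[u,Qw]_j .
\end{equation}
For $0\le j\le q$, let $W_j$ be the subspace of those $w$ for which $[w,w]_j\to0$ along the sequence. These subspaces decrease as $j$ increases, and $z\in W_q$. We claim that
\begin{equation}\label{claim}
AW_{4j+4}\subset W_j,\qquad QW_{4j+4}\subset W_j\qquad(j\ge0,\ 4j+4\le q).
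\end{equation}

Let $w\in W_{4j+4}$. By the Cauchy-Schwarz inequality and \eqref{normal}, for every $u$ and every $i\le2j+2$,
\begin{equation}\label{small}
\int\phi^{q-i}|u^TPw|\le[u,u]_0^{1/2}\,[w,w]_{4j+4}^{1/2}\to0 .
\end{equation}
In particular $[Aw,Aw]_j=[A^2w,w]_j\to0$, which is the first inclusion.

Next, \eqref{parts} and \eqref{small} give $\{w,w\}_{2j+1}\to0$. By \eqref{parts} and \eqref{normal}, $\{u,u\}_{-1}$ is bounded. Since $\mathcal N[P]\ge0$,
\[
|\{u,w\}_j|^2\le\{u,u\}_{-1}\,\{w,w\}_{2j+1}\to0 .
\]
The first two terms on the right of \eqref{parts} also tend to zero, by \eqref{small}. Hence $[u,Qw]_j\to0$. The choice $u=Qw$ completes the proof of \eqref{claim}.

It follows that $W_0$ contains the image of $z$ under every product of at most $n-1$ factors $A$ and $Q$. These vectors span $\mathbb R^n$ by irreducibility. Thus $\int\phi^qp\to0$, which contradicts \eqref{normal}. \qed

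\subsection{Proof of Lemma \ref{lem2}}

A symmetrizer commutes with the diagonal matrix $A$, so $P=\diag(P_-,P_+)$. Put $p_\pm=\tr P_\pm$. We multiply the diagonal blocks of $\mathcal N[P]$ by $|\Lambda_\pm|^{-1}$ and take traces. This gives
\begin{equation}\label{onesided}
p_+'\le Cp_+,\qquad p_-'\ge-Cp_- .
\end{equation}
Let $x\in[-\ell,\ell]$. We combine \eqref{onesided} with translates of Lemma \ref{lem1}, taking for $z$ the last and then the first basis vector:
\begin{align*}
p_-(x)&\le C\int_{x+1}^{x+3}p_-\le C'\int_x^{x+4}p_+\le C''p_+(x),\\
p_+(x)&\le C\int_{x-3}^{x-1}p_+\le C'\int_{x-4}^{x}p_-\le C''p_-(x).
\end{align*}
So $p$, $p_+$ and $p_-$ are comparable on $[-\ell,\ell]$. The bound $p(x)\le Ce^{C|x-y|}p(y)$ now follows from the first inequality of \eqref{onesided} if $x\ge y$, and from the second if $x\le y$. \qed

\section{Application to Saint-Venant-Exner equations}

\subsection{The linearized system}

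Write $H=H_*(1+h)$, $B=B_*+H_*b$, $V=V_*(1+v)$ and $U=(h,b,v)^T$. We measure lengths in units of $H_*/C_f$ and times in units of $H_*/(C_fV_*)$. With $\gamma=F^{-2}$,
\[
A=\begin{pmatrix}1&0&1\\0&0&\sigma/\gamma\\ \gamma&\gamma&1\end{pmatrix},\qquad
Q=\begin{pmatrix}0&0&0\\0&0&0\\1&0&-2\end{pmatrix}.
\]
The characteristic polynomial of $A$ is
\[
\chi(\lambda)=\lambda(\lambda-1)^2-\sigma(\lambda-1)-\gamma\lambda .
\]
Since $\chi(0)>0>\chi(1)$, its roots satisfy $\lambda_1<0<\lambda_2<1<\lambda_3$. Their sum is $2$ and their product is $-\sigma$. Put
\[
m_j=\frac1{\lambda_j},\qquad \nu_j=m_j-\frac23,\qquad
S=-\sum_jm_j=\frac{1-\sigma-\gamma}{\sigma}.
\]
From $\chi(\frac32)=\frac38-\frac\sigma2-\frac{3\gamma}2$ we obtain
\begin{equation}\label{Fd}
F>F_d\iff\lambda_3<\tfrac32\iff\nu_3>0 .
\end{equation}
In this case $\sigma<\frac34$ and $\gamma<\frac14-\frac\sigma3$, so that
\begin{equation}\label{S}
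S>\frac3{4\sigma}-\frac23>\frac13 .
\end{equation}

A mode $e^{st}U(x)$ solves $U'=G(s)U$, where $G(s)=A^{-1}(Q-sI)$. The eigenvalues $\kappa$ of $G(s)$ are the zeros of
\begin{equation}\label{disp}
\det(sI+\kappa A-Q)=\prod_j(s+\lambda_j\kappa)+s(2s+3\kappa).
\end{equation}
In particular $G(0)$ is nilpotent. For $s\ne0$, the substitution $\kappa=-s\mu$ gives
\begin{equation}\label{cubic}
\prod_j(\mu-m_j)=\tau\Big(\mu-\frac23\Big),\qquad\tau=\frac3{\sigma s}.
\end{equation}
For large $|s|$ the roots $\mu_j$ are simple and tend to $m_j$. The spectral projections $\Pi_j(s)$ of $G(s)$ are analytic at $s=\infty$, where they equal those of $A$. Moreover
\begin{equation}\label{HF}
\kappa_j(s)=-m_js+r_j+O(|s|^{-1}),\qquad
r_j=-\frac{3\nu_j}{\sigma\prod_{k\ne j}(\nu_j-\nu_k)}=\frac{3-2\lambda_j}{\chi'(\lambda_j)} .
\end{equation}
First order perturbation theory in \eqref{linear} shows that $M_{jj}=\lambda_jr_j$. Note that $r_1>0>r_2$ and that $r_3$ has the sign of $\nu_3$.

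Using the sum and the product of the $\lambda_j$, we find
\[
r_1-r_3=\frac{4\sigma+6\lambda_2-5\lambda_2^2-2\lambda_2^3}
{\lambda_2(\lambda_2-\lambda_1)(\lambda_3-\lambda_1)(\lambda_3-\lambda_2)} .
\]
Thus $r_1\ge r_3$ if and only if $\lambda_2\le\zeta$. This is automatic for $\sigma\ge\frac14$, because then $\zeta\ge1$. For $\sigma<\frac14$ it means $\chi(\zeta)\le0$, that is, $4\gamma\ge(1-\zeta)(2\zeta^2+\zeta-2)$. Together with the first formula for $r_j$, this gives
\begin{equation}\label{Fc}
F\le F_c\iff r_1\ge r_3\iff\nu_2(|\nu_1|-\nu_3)\ge2|\nu_1|\nu_3 .
\end{equation}

Let $e=(0,1,0)^T$. The eigenvalues of the linearized problem with the conditions \eqref{SVEbc} are the zeros of
\[
\Delta(s,L)=e^T\exp(LG(s))\,e .
\]
Cramer's rule gives $e^T(\kappa I-G(s))^{-1}e=\kappa(\kappa+s)/\prod_j(\kappa-\kappa_j)$. Hence, when the roots are simple,
\begin{equation}\label{evans}
\Delta(s,L)=\sum_jc_j\exp(\kappa_jL),\qquad
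c_j=e^T\Pi_je=\frac{\mu_j(\mu_j-1)}{\prod_{k\ne j}(\mu_j-\mu_k)} .
\end{equation}

\subsection{Proof of Theorem \ref{thm2}}

We use three lemmas, which are proved below. The first is the main step. It shows that one term of \eqref{evans} dominates the other two on the imaginary axis, whatever the length.

\begin{lem}\label{lem3}
Let $F_d<F\le F_c$ and $\tau\in i[0,\infty)$. The roots of \eqref{cubic} are simple. When they are labelled by continuity from $\mu_j=m_j$ at $\tau=0$, they satisfy
\[
\Im\mu_1\le\Im\mu_3\le0\le\Im\mu_2,\qquad |c_1|>|c_2|+|c_3| .
\]
\end{lem}

\begin{lem}\label{lem4}
Let $F>F_c$. There is $L_0$ such that, for all $L>L_0$ and all $\mathbf K$, the problem \eqref{linear}, \eqref{bc} has an eigenvalue with positive real part.
\end{lem}

\begin{lem}\label{lem5}
Consider any system \eqref{system}, \eqref{bc} with distinct nonzero speeds $\lambda_j$. Assume that
\begin{itemize}
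\item[(H1)] the problem \eqref{linear}, \eqref{bc} is exponentially stable in $L^2$;
\item[(H2)] there is a weight $P=\diag(P_1,\dots,P_n)$ such that $\lambda_jP_j'+2M_{jj}P_j<0$ for all $j$, and $[\xi^TP\Lambda\xi]_0^L$ is positive definite on the boundary values satisfying \eqref{bc}.
\end{itemize}
Then the closed loop is locally exponentially stable for the $H^2$-norm. If instead \eqref{linear}, \eqref{bc} has an eigenvalue with positive real part, it is not.
\end{lem}

\noindent\emph{Proof of (i).} We work in diagonal variables. The source has rank one, say $M=-zw^T$, and $M_{11},M_{22}<0$. If $\nu_3<0$, then also $M_{33}<0$. The matrix $A_0=\diag(w_j/z_j)$ is then positive and $A_0M=-ww^T$, so \eqref{structure} holds with $\theta=0$. If $\nu_3=0$, then $z_3w_3=0$ and the irreducible blocks have the indices $\{1,2\}$ and $\{3\}$. The same choice works for the first block, and the second has no source. Hence (a) holds for $F\le F_d$. The corresponding weights are diagonal, and by \eqref{energy} they give (H1) and (H2) for $\mathbf K=0$.

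If $\nu_3\neq0$, all entries of $M$ are nonzero and the pair is irreducible. Let $\nu_3>0$ and suppose that \eqref{structure} holds. Along every solution of $U'=G(0)U$, the function $\exp(\theta x)\,U^TA_0AU$ does not increase, and $U$ is a polynomial in $x$. If $\theta<0$, the limit $x\to+\infty$ gives $A_0A\ge0$. If $\theta>0$, the limit $x\to-\infty$ gives $A_0A\le0$. Both are impossible because $A$ has eigenvalues of both signs. So $\theta=0$, and \eqref{structure} gives $M_{33}\le0$. This contradicts $\nu_3>0$. In view of \eqref{Fd}, (i) is proved.

\medskip
\noindent\emph{Proof of (ii).} Let $c_j^\infty$ be the values of $c_j$ at $\tau=0$. They are nonzero, so we can define the diagonal variables by $U=\sum_j\xi_j\Pi_j(\infty)e$. Then \eqref{SVEbc} becomes
\[
\xi_2(t,0)=\xi_3(t,0)=\xi_1(t,0),\qquad
\xi_1(t,L)=-k_2\xi_2(t,L)-k_3\xi_3(t,L),
\]
where $k_j=c_j^\infty/c_1^\infty$. This is of the form \eqref{bc}, and $k\triangleq|k_2|+|k_3|<1$ by Lemma \ref{lem3}.

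Put $k_1=1$ and $P_j=|k_j|\,|\lambda_j|^{-1}\exp(-2r_jx)$. Then $\lambda_jP_j'+2M_{jj}P_j=0$. Since $r_2,r_3\le r_1$, the Cauchy-Schwarz inequality gives
\[
\big[\xi^TP\Lambda\xi\big]_0^L\ge(1-k)\Big(\xi_1(0)^2+\exp(-2r_1L)\sum_{j=2,3}|k_j|\,\xi_j(L)^2\Big).
\]
After multiplying $P_j$ by $\exp(-\varepsilon\lambda_jx)$ with a small $\varepsilon>0$, we obtain (H2).

We turn to (H1). For $s=-i\omega$ with $\omega>0$, we have $\tau\in i(0,\infty)$ and $\Re\kappa_j=-\omega\Im\mu_j$. Lemma \ref{lem3} and \eqref{evans} show that $\Delta(s,L')\ne0$ for every $L'\ge0$. The same holds for $s=i\omega$ by conjugation, and $\Delta(0,L')=1$ because $Qe=0$. For $\Re s\ge0$ and large $|s|$, \eqref{HF} and \eqref{Fc} give
\[
\Re\kappa_1\ge0,\qquad\Re(\kappa_j-\kappa_1)\le C/|s|\quad(j=2,3).
\]
Since $k<1$, it follows that $|\Delta(s,L')|\ge c>0$ there, uniformly in $L'\in[0,L]$. By the argument principle, the number of zeros in $\Re s>0$ does not depend on $L'\in[0,L]$. It is zero because $\Delta(s,0)=1$. Therefore
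\[
\inf_{\Re s\ge0}|\Delta(s,L)|>0 .
\]

The resolvent of the linearized generator maps $f$ to
\[
Z(x)-\frac{e^TZ(L)}{\Delta(s,L)}\exp(xG(s))\,e,\qquad
Z(x)=\int_0^x\exp\big((x-y)G(s)\big)A^{-1}f(y)\,dy .
\]
For $x\in[0,L]$, the matrix $\exp(xG(s))$ is bounded uniformly on each vertical strip, because $i\Lambda^{-1}$ is skew-Hermitian. Far to the right, the resolvent is bounded by the Hille-Yosida estimate. So it is bounded on $\Re s\ge0$. By the Gearhart-Pr\"uss theorem \cite{Pruss84}, a $C_0$ semigroup on a Hilbert space with this property is exponentially stable. This is (H1), and Lemma \ref{lem5} gives (ii).

\medskip
Finally, (iii) follows from Lemmas \ref{lem4} and \ref{lem5}. \qed

\subsection{Proof of Lemma \ref{lem3}}

\emph{Location of the roots.} With $y=\mu-\frac23$, equation \eqref{cubic} reads $\psi(y)=\tau$, where
\[
\psi(y)=\frac1y\prod_j(y-\nu_j)=y^2+Ey-D+\frac Jy,\qquad
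E=S+2,\quad J=|\nu_1|\nu_2\nu_3>0 .
\]
Since $\psi(\nu_2)=0$, we have $D>J/\nu_2>0$. For $y=u+i\eta$,
\begin{equation}\label{reim}
\Re\psi=u^2-\eta^2+Eu-D+\frac{Ju}{|y|^2},\qquad
\Im\psi=\eta\Big(2u+E-\frac J{|y|^2}\Big).
\end{equation}
Thus $\Re\psi<0$ if $u=0$, and $\Re\psi\le\psi(u)<0$ if $\nu_3<u<\nu_2$. Also $y=0$ is never a root. By continuity in $\tau$, the roots $y_j=u_j+i\eta_j$ satisfy
\[
u_1<0<u_3\le\nu_3<\nu_2\le u_2 .
\]
In particular they are simple. From $\Re\psi(y_3)=0$ we get $Ju_3/|y_3|^2\ge D-E\nu_3-\nu_3^2=J/\nu_3$. From $\Re\psi(y_2)=0$ we get $\eta_2^2\le u_2^2+Eu_2$. Hence
\begin{equation}\label{disc}
|y_3|^2\le\nu_3u_3,\qquad|\eta_2|\le u_2+\frac E2 .
\end{equation}

\emph{Order of the imaginary parts.} The bracket in \eqref{reim} is at least $\psi'(\nu_2)>0$ at $y_2$, and at most $\psi'(\nu_3)<0$ at $y_3$. So $\eta_3\le0\le\eta_2$. The roots have sum $-E$ and product $-J$, whence
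\[
(y_3-y_1)^2=(E+y_2)^2+\frac{4J}{y_2}.
\]
Taking imaginary parts, we obtain
\[
(u_3-u_1)(\eta_3-\eta_1)=\eta_2\Big(E+u_2-\frac{2J}{|y_2|^2}\Big)
\ge\eta_2\Big(|\nu_1|-\nu_3-\frac{2|\nu_1|\nu_3}{\nu_2}\Big).
\]
The right-hand side is nonnegative by \eqref{Fc}. Thus $\eta_1\le\eta_3$.

\emph{Size of the first root.} We claim that
\begin{equation}\label{size}
|\mu_1|^2\ge|\mu_2|^2+4|\mu_3|^2 .
\end{equation}
Write $\mu_2=X+i\eta_2$ and $\mu_3=Y-i\delta$, with $\delta\ge0$. We have $X\ge m_2>1$ and $m_3<1$. By \eqref{disc},
\[
\eta_2\le X+\frac13+\frac S2,\qquad\Big(Y-\frac56\Big)^2+\delta^2\le\frac1{36}.
\]
The second inequality is the same as $3|\mu_3|^2\le5Y-2$. Since $-\mu_1=S+\mu_2+\mu_3$,
\[
|\mu_1|^2-|\mu_2|^2-|\mu_3|^2\ge2X(S+Y-\delta)-\Big(\frac23+S\Big)\delta+S^2+2SY .
\]
As $Y\ge\frac23$ and $\delta\le\frac16$, the right-hand side increases with $X$ and with $S$. By \eqref{S} we may replace them by $1$ and $\frac13$, which gives the lower bound $\frac79+\frac83Y-3\delta$. Therefore
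\[
|\mu_1|^2-|\mu_2|^2-4|\mu_3|^2\ge\frac56-\frac73\Big(Y-\frac56\Big)-3\delta
\ge\frac56-\frac{\sqrt{130}}{18}>0 .
\]

\emph{Comparison of the coefficients.} We have $\Re\mu_1<0<\Re\mu_3<1$ and $\eta_1\le\eta_3\le0$. With \eqref{size}, this gives
\[
|\mu_1-\mu_3|<|\mu_1-1|,\qquad|\mu_1-\mu_2|\le2|\mu_1|<2|\mu_1-1| .
\]
The numbers $\mu_2-1$ and $1-\mu_3$ both lie in the closed first quadrant, so
\[
|\mu_2-1|^2+|\mu_3-1|^2\le|\mu_2-\mu_3|^2 .
\]
By the Cauchy-Schwarz inequality and \eqref{size},
\begin{align*}
&|\mu_2||\mu_2-1||\mu_1-\mu_3|+|\mu_3||\mu_3-1||\mu_1-\mu_2|\\
&\qquad<|\mu_1-1|\big(|\mu_2||\mu_2-1|+2|\mu_3||\mu_3-1|\big)
\le|\mu_1||\mu_1-1||\mu_2-\mu_3| .
\end{align*}
Division by $\prod_{j<k}|\mu_j-\mu_k|$ gives $|c_2|+|c_3|<|c_1|$. \qed

\subsection{Proof of Lemma \ref{lem4}}

We work in diagonal variables and write \eqref{bc} as $\mathbf B_0\xi(0)+\mathbf B_1\xi(L)=0$. The eigenvalues are the zeros of $\mathcal D(s)=\det\big(\mathbf B_0+\mathbf B_1\exp(LG(s))\big)$. Fix $R$ so that the $\mu_j$ and $\Pi_j$ are analytic for $|s|\ge R$. There,
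\[
\mathcal D(s)=\sum_{I\subset\{1,2,3\}}f_I(s)\exp\Big(L\sum_{j\in I}\kappa_j(s)\Big),
\]
where $f_\emptyset=\det\mathbf B_0$, $f_{\{1,2,3\}}=\det\mathbf B_1$ and
\[
f_{\{j\}}=\tr(X_1\Pi_j),\quad f_{\{j\}^c}=\tr(X_2\Pi_j),\qquad
X_1=(\adj\mathbf B_0)\mathbf B_1,\quad X_2=(\adj\mathbf B_1)\mathbf B_0 .
\]
The number $f_{\{1\}}(\infty)=(X_1)_{11}$ is the determinant of the coefficients of the incoming values in \eqref{bc}. It equals $\pm1$.

By \eqref{cubic}, $s$ and $\kappa$ are rational functions of $\mu$. The projection associated with a simple eigenvalue is $\adj(\kappa I-G)$ divided by its trace. Hence $\Pi_j(s)=\Pi(\mu_j(s))$ for one rational matrix function $\Pi$. Since no $\mu_j$ is constant, the kernel of the linear map $X\mapsto\tr(X\Pi_j(\cdot))$ does not depend on $j$. Fix a norm $|\cdot|_*$ on the quotient by this kernel, and put
\[
\alpha_0=|\det\mathbf B_0|,\quad\alpha_1=|X_1|_*>0,\quad\alpha_2=|X_2|_*,\quad
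\alpha_3=|\det\mathbf B_1|,\quad\alpha=\max_i\alpha_i .
\]

Suppose that the lemma fails. Then there is a sequence of pairs $(L,\mathbf K)$, with $L\to\infty$, for which $\mathcal D$ has no zero in $\Re s>0$. Set
\[
\rho=\max\big\{1,\ L^{-1}\log(\alpha/\alpha_1)\big\}.
\]
We pass to subsequences freely, so that
\[
\rho\to\rho_*\in[1,\infty],\qquad(\rho L)^{-1}\log(\alpha_i/\alpha)\to\ell_i\in[-\infty,0].
\]
Then $\max_i\ell_i=0$ and $\ell_1\ge-1$. If $\rho_*=\infty$, then $\ell_1=-1$. On the connected set $\Omega=\{\Re z>0,\ |z|>R\}$, the functions
\[
\Phi(z)=(\rho L)^{-1}\log|\mathcal D(\rho z)/\alpha|
\]
are harmonic and locally uniformly bounded above.

If $\ell_{|I|}>-\infty$, we claim that, outside a discrete subset of $\Omega$,
\begin{equation}\label{coef}
(\rho L)^{-1}\log|f_I(\rho z)/\alpha_{|I|}|\to0 .
\end{equation}
Indeed, $f_I/\alpha_{|I|}$ lies on the unit sphere of a fixed finite-dimensional space of functions analytic at infinity. If $\rho_*<\infty$, it converges to a nonzero analytic function, and \eqref{coef} follows. If $\rho_*=\infty$, choose $d$ such that the coefficients of $1,s^{-1},\dots,s^{-d}$ determine the elements of this space. Among the coefficients of $1,\dots,z^{-d}$ in $f_I(\rho z)/\alpha_{|I|}$, the largest has modulus between $c\rho^{-d}$ and $C$. The remainder is $O(\rho^{-d-1})$. After division by this coefficient, the function converges to a nonzero polynomial in $1/z$. Again \eqref{coef} follows.

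For these sets $I$, define the harmonic functions
\[
\Phi_I(z)=\ell_{|I|}+\sum_{j\in I}\lim\frac{\Re\kappa_j(\rho z)}{\rho}.
\]
By \eqref{S}, $m_1<-m_2-m_3$, and we know that $m_2>m_3>0$. So the sums $\sum_{j\in I}m_j$ are distinct, and so are the $\Phi_I$. On a dense subset of $\Omega$, \eqref{coef} holds and exactly one $\Phi_I$ is largest. At such points $\Phi\to\max_I\Phi_I$. By Harnack's compactness theorem, $\max_I\Phi_I$ is harmonic. It coincides with one $\Phi_I$ on an open set, hence on all of $\Omega$. Since $\ell_1$ is finite, the behavior as $z\to+\infty$ shows that $I=\{1\}$.

If $\rho_*<\infty$, the inequality $\Phi_{\{1\}}\ge\Phi_{\{3\}}$ says that $\Re\kappa_1\ge\Re\kappa_3$ for all large $s$ with $\Re s>0$. By \eqref{HF} this gives $r_1\ge r_3$, contrary to \eqref{Fc}. If $\rho_*=\infty$, then $\Phi_I=\ell_{|I|}-\sum_{j\in I}m_j\Re z$. Letting $\Re z\to0$, we get $-1=\ell_1\ge\max_i\ell_i=0$, which is also impossible. \qed

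\subsection{Proof of Lemma \ref{lem5}}

We combine linear decay with a damping estimate for the highest derivatives, using a compensating term of Kawashima type. This method is known in the stability theory of shocks (see \cite{FR22} and its references), and we give the version needed here. As in \cite{BC16,WWY20}, the computation is written for smooth solutions and extends to $H^2$ solutions by density.

Write the system as $\xi_t+\tilde A(\xi)\xi_x=\tilde Q(\xi)$, with $\tilde A(0)=\Lambda$. Let $T(\xi)$ be a smooth matrix of left eigenvectors with $T(0)=I$, and put $\tilde P=T^TPT$. Denote the $L^2$ norm by $\|\cdot\|$, and assume that $\varrho=\|\xi\|_{H^2}$ is small. The functions $Y=\xi_t$ and $W=\xi_{tt}$ satisfy \eqref{bc} and
\[
\|W_t+\tilde AW_x-MW\|\le C\varrho^2,\qquad
\|Y_x+\Lambda^{-1}W\|\le C(\|Y\|+\varrho^2).
\]
By the equation and interpolation, for every $\varepsilon>0$,
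\begin{equation}\label{interp}
\|Y\|_{L^\infty}\le\varepsilon\varrho+C_\varepsilon\|\xi\|,\qquad
C^{-1}\varrho\le\|W\|+\|\xi\|\le C\varrho .
\end{equation}
Define $R(x)$ by $R_{jj}=0$ and $R_{ij}=2\lambda_iP_iM_{ij}/(\lambda_j-\lambda_i)$ for $i\ne j$. For large $C_1$, the function
\[
\mathbb L(t)=\int_0^L\big(W^T\tilde PW+Y^TRW\big)\,dx+C_1\|\xi\|^2
\]
is equivalent to $\varrho^2$. Integration by parts gives
\begin{align*}
\mathbb L'(t)={}&\int_0^LW^T\big(P'\Lambda+2PM+R-\Lambda^{-1}R\Lambda\big)W\,dx\\
&-\Big[W^T\tilde P\tilde AW+Y^TR\tilde AW\Big]_0^L+O\big(\varrho\|Y\|+\varrho^3\big).
\end{align*}
The matrix in the integral is $\diag(\lambda_jP_j'+2M_{jj}P_j)$, which is negative definite. By (H2), the boundary contribution is at most $C\|Y\|_{L^\infty}^2$. Using \eqref{interp}, we find $\beta>0$ such that
\[
\mathbb L'(t)\le-4\beta\,\mathbb L(t)+C\|\xi(t)\|^2 .
\]
The boundary conditions are linear, and the nonlinear terms are $O(\varrho^2)$ in $L^2$. After decreasing $\beta$, (H1) and Duhamel's formula give
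\[
\|\xi(t)\|\le Ce^{-4\beta t}\varrho(0)+C\int_0^te^{-4\beta(t-t')}\varrho(t')^2\,dt' .
\]
Hence $Z(t)=\sup_{t'\le t}e^{\beta t'}\varrho(t')$ satisfies $Z\le C(\varrho(0)+Z^2)$, with $C\ge1$, as long as $\varrho$ is small. For small data, continuity gives $Z\le2C\varrho(0)$, and the solution is global by Proposition \ref{wp}. This proves the first assertion.

Now let $s$ be an eigenvalue with $\Re s>0$. The generator has compact resolvent, so its adjoint has a corresponding eigenfunction $\varphi$. Along small solutions of the nonlinear problem,
\[
\frac d{dt}\langle\xi,\varphi\rangle=s\langle\xi,\varphi\rangle+O(\varrho^2).
\]
If the closed loop were locally exponentially stable, multiplication by $e^{-st}$ and integration over $(0,\infty)$ would give $|\langle\xi(0),\varphi\rangle|\le C\varrho(0)^2$. This fails for small multiples of a real function in $C_c^\infty(0,L)$ which is not orthogonal to $\varphi$. \qed

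\end{document}
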